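\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\fC}{\mathfrak C}
\newcommand{\fM}{\mathfrak M}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\epsilon}
\newcommand{\method}{\textsc{AD-Seq}}

\title{Minimax Rates for Sequential Diffusion Models with Decaying Memory}
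\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequential diffusion model generates a time series one coordinate at a time from a window of recent values. For $n$ training paths and $\beta$-H\"older conditional densities, Cao, Chen, Han and Xu proved a total variation error of $\tilde O(n^{-\beta/(4(d+\beta))})+O(u(d))$ per step, where $d$ is the window length and $u(d)$ is the cost of forgetting older values. Their logarithmic factor is exponential in $d$, which makes their bounds diverge when the window is tuned to a sequence with infinite memory.

We determine the minimax rate of this problem for every decay profile $u$. The optimal error for generating $m$ consecutive steps is
\[
1\wedge m\min_d\big\{(nm)^{-\beta/(2\beta+d)}+u(d)\big\},
\]
up to a power of $\log(nm)$ that depends only on $\beta$. The same sampler attains it, with ReLU scores trained by two rounds of denoising score matching. No lower bound on the densities is needed. With $L=\log(nm)$, the rate is $m e^{-\sqrt{\kappa\beta L}}$ when $u(d)=e^{-\kappa d}$. When $u(d)=d^{-\kappa}$, it is $m(\log L/L)^\kappa$ up to constants. We also find the faster optimal rate for stationary sequences.
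\end{abstract}

\section{Introduction}

Simulated paths are used in forecasting, stress testing and policy learning. In all of these, the simulator has to respect the order in which information arrives. The \method{} framework of Cao, Chen, Han and Xu \cite{cao} does so by drawing each coordinate from a reverse diffusion conditioned on the values already generated.

Its statistical guarantee is as follows. Suppose that $n$ independent paths of length $H$ are observed, and that the conditional densities are $\beta$-H\"older with light tails. Let $u(d)$ bound the expected total variation (TV) cost of restricting attention to a window of length $d$, the current value included. By \cite[Theorem 4.12 and Corollary 4.14]{cao}, each conditional law is learned with expected TV error
\begin{equation}\label{eq:old}
O\Big(n^{-\frac{\beta}{4(d+\beta)}}(\log n)^{\max\{d,\,3+\beta/2,\,19\}/2}+u(d)\Big).
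\end{equation}
The joint law is controlled by a sum of $H$ such terms.

For a long sequence that is not Markov, $d$ must grow with $n$, and then \eqref{eq:old} stops being informative. The bounds derived from it for exponential and polynomial decay \cite[Propositions 4.16 and 4.17]{cao} contain $(\log n)^{d/2}e^{-\kappa d}$ and $(\log n)^{d/2}d^{-\kappa}$ whenever the history is truncated. Both tend to infinity with $n$. This leaves the following question:
\begin{center}
\emph{How accurately can a long sequence with decaying memory be learned,\\ and can a diffusion model reach that accuracy?}
\end{center}

\paragraph{Our work and contributions.}
We study the error in generating $m$ consecutive steps given the past. The cases $m=1$ and $m=H$ are the one-step and joint errors of \cite{cao}. Put
\[
L=\log(nm),\qquad \eps_d=(nm)^{-\beta/(2\beta+d)}.
\]

{\bf (i) An upper bound that is uniform in the window and the horizon.}
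We keep the \method{} sampler and add a second, reweighted round of score matching. Under assumptions implied by those of \cite{cao}, Theorem~\ref{thm:main} bounds the expected TV error by
\begin{equation}\label{eq:new}
CL^b\,m\,\eps_d+10\,m\,u(d).
\end{equation}
Neither $C$ nor $b$ depends on $n$, $m$, $H$ or $d$. Compared with \eqref{eq:old}, the exponent of $n$ is more than doubled, the factor $(\log n)^{d/2}$ disappears, and the learning error grows sublinearly with the number of steps.

{\bf (ii) A matching lower bound for every decay profile.}
No estimator improves on the best choice of $d$ in \eqref{eq:new} by more than a power of $L$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). The constant in Theorem~\ref{thm:lower} does not depend on $d$. This makes the result sharp even when the rate is logarithmic. For long sequences we obtain the following minimax rates, each capped at one.
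\begin{center}
\begin{tabular}{lll}
\toprule
Memory & Minimax error for $m$ steps & Sharp up to\\
\midrule
Markov of order $d-1$ & $m^{(\beta+d)/(2\beta+d)}\,n^{-\beta/(2\beta+d)}$ & a power of $L$\\
$u(d)=e^{-\kappa d}$ & $m\exp(-\sqrt{\kappa\beta L})$ & a power of $L$\\
$u(d)=d^{-\kappa}$ & $m(\log L/L)^{\kappa}$ & a constant\\
\bottomrule
\end{tabular}
\end{center}

{\bf (iii) Unknown memory and stationarity.}
Choosing the window on held-out paths gives the same rates without knowledge of $u$. For the joint law of a stationary sequence, the minimax rate is obtained by replacing $nH$ with $nH^2$ in $\eps_d$. No mixing condition is needed for this. The stationary rate is attained by a shared network chosen by minimum distance rather than by score matching.

As in \cite{cao}, we analyze the continuous-time sampler and do not address the cost of optimization. We have not optimized the powers of $L$.

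\paragraph{Related literature.}
The exponent in \eqref{eq:old} comes from the conditional diffusion theory of Fu et al.\ \cite{fu}. They reach the optimal exponent when the density is a Gaussian factor times a function bounded below; see also Zhu \cite{zhu} for discrete samplers. Tang, Lin and Yang \cite{tang} reach it for conditional densities bounded below on a cube, extending Oko et al.\ \cite{oko}. For unconditional densities that may vanish, optimal rates with $\beta\le2$ appear in \cite{zhang,fulee,gao}. None of these works treats a growing conditioning window or the accumulation of error along a path.

For sequences, Xu \cite{xu} gives near-minimax rates for H\"older Markov transition kernels. Wieck-Sosa and Shalizi \cite{wieck} handle infinite memory by assuming a finite-dimensional predictive state. The effect of the horizon on likelihood-based autoregressive learning is studied in \cite{foster,xyz}, and the tensorization of TV for product measures in \cite{kont,avital}. Lemma~\ref{lem:chain} is an inequality of the latter kind for dependent sequences.

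Several of our tools are borrowed. The network construction follows the diffused local polynomials of \cite{oko,fu}. The oracle inequality is a standard Bernstein argument; see \cite{yak} for its use in score matching. The selection rule is that of Yatracos \cite{yat}. The lower bound uses Assouad's method \cite{tsy} and the known dependence of the local estimation rate on the height of a density \cite{pat}. Its partition of unity is a smooth version of the random ball partitions used in metric embedding \cite{bartal}.

\paragraph{Notations.}
Write $[H]=\{1,\dots,H\}$ and $X^{[k:h]}=(X^k,\dots,X^h)$. The map $\clip_a$ is the projection onto $[-a,a]$, and $\varphi$ is the density of $\xi\sim\cN(0,1)$. We set $\Hel^2(p,q)=\int(\sqrt p-\sqrt q)^2$, so that $\TV^2\le\Hel^2\le\min\{2\TV,\KL\}$. Unless stated otherwise, the constants $C,c$ and those hidden in $\lesssim$ depend only on the parameters $\beta,B,K$ introduced below, and the exponent $b$ depends only on $\beta$. Their values may change between displays.

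\section{Problem Setup}

Let $X=(X^1,\dots,X^H)\in\R^H$ have law $\mu$, and let $\cD$ consist of $n\ge8$ independent copies of $X$. Fix $m\in[H]$ and put $J=\{H-m+1,\dots,H\}$. A \emph{generator} is a Markov kernel $\hat\mu$ from $\R^{H-m}$ to $\R^m$. Its error is
\[
\Err(\hat\mu)=\E_X\,\TV\Big(\mathrm{Law}\big(X^J\mid X^{[1:H-m]}\big),\ \hat\mu\big[X^{[1:H-m]}\big]\Big).
\]
Equivalently, $\Err(\hat\mu)$ is the TV distance between $\mu$ and the law obtained by drawing the past from $\mu$ and continuing with $\hat\mu$. A block that ends at an earlier time is covered by taking that time as $H$.

\paragraph{Windows and the forward process.}
Fix $d\in[H]$ and let $Z^h=X^{[h-d+1:h-1]}\in\R^{d-1}$, with $X^j=0$ for $j\le0$. Let $p^{h,d}(x|z)$ be the conditional density of $X^h$ given $Z^h=z$, taken constant in any padded coordinates. When $h$ and $d$ are fixed, we write $Z$ and $p$. The forward process is
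\[
\dd X_t=-\tfrac12X_t\,\dd t+\dd W_t,\qquad X_0=X^h.
\]
Thus $X_t=\alpha_tX_0+\sigma_t\xi$, with $\alpha_t=e^{-t/2}$ and $\sigma_t^2=1-e^{-t}$. Let $p_t(x|z)$ be its conditional density. The rescaled score is
\begin{equation}\label{eq:tweedie}
f^\circ(t,x,z)=\sigma_t\,\partial_x\log p_t(x|z)=-\E[\xi\mid X_t=x,Z=z].
\end{equation}

\paragraph{The sequential sampler.}
Fix $0<t_0<T$. For a bounded Borel function $f$, let $\mu_f[z]$ be the law of $Y_{T-t_0}$, where
\begin{equation}\label{eq:sde}
\dd Y_r=\Big[\tfrac12Y_r+\frac{f(T-r,Y_r,z)}{\sigma_{T-r}}\Big]\dd r+\dd\bar W_r,\qquad Y_0\sim\cN(0,1).
\end{equation}
By Girsanov's theorem, \eqref{eq:sde} has a unique weak solution and $\mu_f[z]$ has a density. Given $(f^h)_{h\in J}$, the \method{} generator draws coordinate $h$ from $\mu_{f^h}[z]$, where $z$ holds the preceding $d-1$ values. This is Algorithm~1 of \cite{cao} with the scores $f^h/\sigma_t$.

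\section{Algorithm Design and Adaptiveness Property}\label{sec:alg}

\paragraph{Score matching.}
Let $\nu(\dd t)=\sigma_t^{-2}\dd t$ on $[t_0,T]$. For a Borel weight $w$ with values in $[0,1]$, define
\[
\ell_w(f;x,z)=\int\E_\xi\Big[w(t,x_t,z)\big(f(t,x_t,z)+\xi\big)^2\Big]\nu(\dd t),\qquad x_t=\alpha_tx+\sigma_t\xi .
\]
For $w\equiv1$, this is the denoising loss \cite{vincent} used in \cite{cao}, multiplied by $T-t_0$. The corresponding risk is
\[
\cR_w(f)=\int\E\big[\big(w\,(f-f^\circ)^2\big)(t,X_t,Z)\big]\nu(\dd t).
\]
The weight depends on the noisy input and not on $\xi$ separately. Hence \eqref{eq:tweedie} gives
\begin{equation}\label{eq:orth}
\E\ell_w(f;X^h,Z)-\E\ell_w(f';X^h,Z)=\cR_w(f)-\cR_w(f').
\end{equation}

Fix $\delta>0$. To a kernel $\check\mu$ from $\R^{d-1}$ to $\R$, called the \emph{pilot}, we attach the weight
\begin{equation}\label{eq:weight}
w(t,x,z)=\min\big\{1,\ m(\check p_t(x|z)+\delta)\big\},\qquad
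\check p_t(x|z)=\int\frac1{\sigma_t}\varphi\Big(\frac{x-\alpha_ty}{\sigma_t}\Big)\check\mu[z](\dd y).
\end{equation}
Its \emph{pilot error} is $\Delta=\E_Z\Hel^2(p(\cdot|Z),\check\mu[Z])$.

\paragraph{Algorithm 1.}
Take a window $d$, a function class $\cF$ and a level $\delta$. Split $\cD$ into two parts whose sizes differ by at most one. For each $h\in J$, in parallel:
\begin{enumerate}
\item Minimize the average of $\ell_1$ over $\cF$ on the first part, obtaining $\check f^h$.
\item Form the weight \eqref{eq:weight} from the pilot $\mu_{\check f^h}$.
\item Minimize the average of $\ell_w$ over $\cF$ on the second part, obtaining $\hat f^h$.
\end{enumerate}
Return the \method{} generator $\hat\mu$ built from $(\hat f^h)_{h\in J}$. Any measurable minimizers with tolerance $1/n$ may be used.

The idea behind the weight is the following. An error $\delta$ in the density causes an error of about $\delta/p_t$ in the rescaled score. The unweighted risk can therefore be dominated by regions where $p_t\approx\delta$. A path of $m$ steps rarely enters a region where $p_t\ll1/m$, and the weight discounts such regions accordingly.

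\paragraph{Adaptiveness property.}
The function $\hat f^h$ uses only coordinates up to $h$ of the training paths, and the sampler is unchanged. So the adaptiveness result \cite[Proposition 3.2]{cao} applies to Algorithm~1.

\section{Distribution Estimation Theory}\label{sec:theory}

We begin with the decay condition of \cite{cao}.

\begin{assumption}[Decaying memory]\label{ass:decay}
The function $u:\{0,\dots,H\}\to[0,1]$ is nonincreasing, with $u(0)=1$ and $u(H)=0$. For all $h,d\in[H]$,
\[
\E\,\TV\big(\mathrm{Law}(X^h\mid X^{[1:h-1]}),\ p^{h,d}(\cdot|Z^h)\big)\le u(d).
\]
\end{assumption}

The two endpoint values are conventions; a window of length $H$ forgets nothing.

Adding up one-step TV errors would lose a power of $m$. We use instead a divergence that is quadratic for small relative errors and linear for large ones. For $0<\eta\le1/2$, let
\[
D_\eta(P,Q)=\sup_{|g|\le1}\Big\{\int g\,\dd(Q-P)-\frac\eta2\int g^2\,\dd P\Big\}.
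\]
Let $\psi_\eta$ be the Huber function, equal to $v^2/(2\eta)$ for $|v|\le\eta$ and to $|v|-\eta/2$ otherwise. If $Q=\rho P+Q^\perp$ is the Lebesgue decomposition, pointwise maximization gives
\begin{equation}\label{eq:huber}
D_\eta(P,Q)=\E_P\psi_\eta(\rho-1)+\|Q^\perp\|,
\end{equation}
where $\|Q^\perp\|$ is the singular mass. By definition, $D_\eta$ does not increase under measurable maps. Both $g$ and $g+\eta g^2/2$ have oscillation at most $2$, so
\begin{equation}\label{eq:lip}
D_\eta(P,Q)\le D_\eta(P',Q')+2\TV(P,P')+2\TV(Q,Q').
\end{equation}

\begin{lemma}[Chain rule]\label{lem:chain}
Let $P,Q$ be laws on $\R^H$, and let $P_h,Q_h$ be their conditional laws of coordinate $h$ given the past. With $\Sigma=\sum_h\E_PD_\eta(P_h,Q_h)$, we have $\TV(P,Q)\le\eta/2+5\Sigma$.
\end{lemma}

\begin{proof}
Write $Q_h=\rho_hP_h+Q_h^\perp$, $c_h=\clip_\eta(\rho_h-1)$ and $e_h=\rho_h-1-c_h$. All expectations are under $P$. We have $\psi_\eta(\rho_h-1)=c_h^2/(2\eta)+|e_h|$ and $\E[\rho_h-1\mid\text{past}]=-\|Q_h^\perp\|$. So \eqref{eq:huber} gives
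\[
\sum_h\E c_h^2\le2\eta\Sigma,\qquad\sum_h\E|e_h|\le\Sigma,\qquad\sum_h\E\big|\E[c_h\mid\text{past}]\big|\le\Sigma .
\]
By orthogonality of martingale differences, $\E|\sum_hc_h|\le\sqrt{2\eta\Sigma}+\Sigma\le\eta/2+2\Sigma$.

Since $Q\ge(\prod_h\rho_h)P$, we have $\TV(P,Q)\le\E(1-\prod_h\rho_h)_+$. Factor $\rho_h=(1+c_h)(1+e_h/(1+c_h))$. We use $(1-xy)_+\le(1-x)_++(1-y)_+$ for $x,y\ge0$, then $1-x\le-\log x$, and finally $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$. These yield
\[
\Big(1-\prod_h\rho_h\Big)_+\le\Big|\sum_hc_h\Big|+\sum_hc_h^2+2\sum_h|e_h| .
\]
Take expectations.
\end{proof}

\subsection{Score Approximation}

\begin{assumption}[Tails and smoothness]\label{ass:reg}
Let $\beta>0$, $B,K\ge1$ and $s=\lceil\beta\rceil-1$. For all $h,d\in[H]$:
\begin{enumerate}
\item[(a)] $\P(|X^h|>r)\le2e^{-r/K}$ for all $r\ge0$.
\item[(b)] The partial derivatives of $(x,z)\mapsto p^{h,d}(x|z)$ of order at most $s$ are bounded by $B$. Those of order $s$ are $(\beta-s)$-H\"older with constant $B$ for the norm $\|\cdot\|_1$.
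\end{enumerate}
\end{assumption}

The conditional sub-Gaussianity assumed in \cite{cao} implies (a) for some $K$, by Corollary 4.4 there. A H\"older condition in the Euclidean or maximum norm implies the one in $\|\cdot\|_1$. The densities may vanish, and $Z$ may be unbounded. Assumptions~\ref{ass:decay} and~\ref{ass:reg} are in force for the rest of this section.

We fix the parameters
\[
\tau=\frac1{nm},\qquad t_0=\tau^{2/(\beta\wedge1)},\qquad T=2L,\qquad A=2\sqrt L,\qquad R=C_0L .
\]
Here $C_0\ge1$ depends only on $\beta,K$ and is large enough that $e^{-R/K}\le\tau^4\sigma_{t_0}/8$ and $e^{-R^2/(8T)}\le\tau^2/4$. The total mass of $\nu$ satisfies $1\le|\nu|\le T+\log(1/t_0)\lesssim L$. Integration by parts gives $|X_t|\le|X_0|+2\sup_{r\le T}|W_r|$ for $t\le T$, and therefore
\begin{equation}\label{eq:box}
\P\Big(\sup_{t\le T}|X_t|>2R\Big)\le\tau^2 .
\end{equation}

From now on $\tau\le\delta\le1/(2m)$. The following condition is all we need from the architecture. Section~\ref{sec:relu} verifies it for ReLU networks.

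\begin{assumption}[Network class]\label{ass:net}
The class $\cF$ consists of Borel functions from $[t_0,T]\times\R^d$ to $[-A,A]$. It contains a $\tau$-net of itself in the supremum norm with at most $e^{\fC}$ elements, where $\fC\ge1$. For each $h\in J$, there are $f^\star\in\cF$ and a set $\cG$ with $\P(Z\notin\cG)\le\tau^2$ such that
\[
|f^\star-\clip_A(f^\circ)|\le\frac{7A\delta}{p_t(x|z)+\delta}\qquad\text{for }t\in[t_0,T],\ |x|\le2R,\ z\in\cG .
\]
\end{assumption}

\begin{theorem}[Score approximation]\label{thm:approx}
Under Assumption~\ref{ass:net}, $\cR_1(f^\star)\lesssim L^3\delta$. If $w$ is the weight of a pilot with error $\Delta$, then $\cR_w(f^\star)\lesssim L^2m\delta\,(L\delta+\Delta)$.
\end{theorem}

\begin{proof}
By \eqref{eq:tweedie} and Jensen's inequality, $\E(|f^\circ|-A)_+^2\le\E(|\xi|-A)_+^2\le e^{-A^2/2}=\tau^2$ at each $t$. The event that $|X_t|>2R$ or $Z\notin\cG$ has probability at most $2\tau^2$. Hence, for any $w\le1$,
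\[
\cR_w(f^\star)\lesssim L^2\tau^2+L\delta^2\int\E_Z\int_{-2R}^{2R}\frac{w}{p_t+\delta}\,\dd x\,\nu(\dd t).
\]
The integrand is at most $1/\delta$, which proves the first claim. For the weight \eqref{eq:weight}, the inequality $\check p_t\le2p_t+2(\sqrt{\check p_t}-\sqrt{p_t})^2$ gives
\[
\frac w{p_t+\delta}\le2m+\frac{2m}\delta\big(\sqrt{\check p_t}-\sqrt{p_t}\big)^2 .
\]
By data processing, $\E_Z\Hel^2(p_t,\check p_t)\le\Delta$. This proves the second claim.
\end{proof}

\subsection{Score Estimation}

\begin{theorem}[Score estimation]\label{thm:est}
Let Assumption~\ref{ass:net} hold and fix a weight $w$. Let $\hat f$ minimize over $\cF$, with tolerance $1/n$, the average of $\ell_w$ over $n'\ge n/3$ independent copies of $(X^h,Z)$. Then
\[
\E\cR_w(\hat f)\le3\cR_w(f^\star)+CL^2\fC/n .
\]
\end{theorem}

\begin{proof}
Put $M=|\nu|(A+1)^2\lesssim L^2$. For $f,f'\in\cF$ we have $0\le\ell_w(f)\le M$, and Cauchy--Schwarz gives
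\begin{equation}\label{eq:cs}
|\ell_w(f)-\ell_w(f')|^2\le4M\int\E_\xi[w(f-f')^2]\,\nu(\dd t).
\end{equation}
So $g_f=\ell_w(f)-\ell_w(f^\star)$ satisfies $|g_f|\le M$ and $\E g_f^2\le8M(\cR_w(f)+\cR_w(f^\star))$. Take $\lambda=1/(16M)$. From \eqref{eq:orth} and $e^{-y}\le1-y+y^2$ for $|y|\le1$,
\[
\E e^{-\lambda g_f}\le\exp\big(-\lambda\big[\tfrac12\cR_w(f)-\tfrac32\cR_w(f^\star)\big]\big).
\]
Let $\bar g_f$ be the sample mean of $g_f$. Multiplying over the sample, summing over the net and applying Jensen's inequality, we get
\[
\E\max_{f\in\text{net}}\big[\tfrac12\cR_w(f)-\tfrac32\cR_w(f^\star)-\bar g_f\big]\le16M\fC/n' .
\]
By \eqref{eq:cs} and \eqref{eq:orth}, replacing $\hat f$ by its nearest net point changes its loss and its risk by at most $2M\tau$. Since $\bar g_{\hat f}\le1/n$ and $\tau\le1/n$, the claim follows.
\end{proof}

\subsection{Distribution Estimation}

It remains to show that the weighted risk controls the sampler, although it discounts part of the state space. The first step is that a forward path seldom meets a small weight.

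\begin{lemma}\label{lem:max}
For a pilot with error $\Delta$, let $V=\sup_{t\in[t_0,T]}[m(\check p_t(X_t|Z)+\delta)]^{-1}$. Then $m\delta\,\E V\lesssim\Delta+L^3\delta$.
\end{lemma}

\begin{proof}
Condition on $Z=z$. Start the forward dynamics at a time $a$ from a finite measure $q$, and let $q_t$ be its density at time $t>a$. By Bayes' rule and the Markov property, $q_t(X_t)/p_t(X_t)$ is a continuous martingale in reversed time, with mean $q(\R)$.

First take $a=0$ and $q=\check\mu[z]$. The function $(1-\sqrt v)^2$ is convex, so Doob's inequality and data processing give
\begin{equation}\label{eq:doob}
\P\Big(\inf_{t\in[t_0,T]}\frac{\check p_t(X_t)}{p_t(X_t)}\le\frac14\ \Big|\ Z=z\Big)\le4\Hel^2(p(\cdot|z),\check\mu[z]).
\end{equation}

Next let $a\in\{0,\dots,\lceil T\rceil-1\}$, and let $q$ be Lebesgue measure on $[-8R,8R]$. For $t\in(a,a+1]$ and $|x|\le2R$, we have $q_t(x)\ge\P(|\xi|\le1)\ge1/2$. By Doob's inequality, the probability that $|X_t|\le2R$ and $p_t(X_t)<1/v$ at some such $t$ is at most $32R/v$. Summing over $a$ and integrating over $1\le v\le1/\delta$,
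\begin{equation}\label{eq:inv}
\E\sup_{t\in[t_0,T]}\frac{1\{|X_t|\le2R\}}{p_t(X_t)+\delta}\le1+32R\lceil T\rceil\log(1/\delta)\lesssim L^3 .
\end{equation}
Outside the events in \eqref{eq:box} and \eqref{eq:doob}, $mV$ is at most four times the supremum in \eqref{eq:inv}. These events have total probability at most $\tau^2+4\Delta$, and $mV\le1/\delta$ always.
\end{proof}

The second step is a Girsanov inequality for $D_\eta$. Let $\tilde\mu_f[z]$ be the output law of \eqref{eq:sde} when $Y_0\sim p_T(\cdot|z)$.

\begin{lemma}\label{lem:girsanov}
Let $f$ be bounded and Borel, and put $\cE=\int(f-f^\circ)^2(t,X_t,Z)\,\nu(\dd t)$. With an absolute constant $C$,
\[
\KL\big(p_{t_0}(\cdot|z)\,\|\,\tilde\mu_f[z]\big)\le\tfrac12\E[\cE\mid Z=z],\qquad
D_\eta\big(p_{t_0}(\cdot|z),\tilde\mu_f[z]\big)\le C\,\E\big[\psi_\eta(\sqrt\cE)\mid Z=z\big].
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $(X_{T-r})_{r\le T-t_0}$ given $Z=z$. Let $Q$ be the path law of \eqref{eq:sde} started from $p_T(\cdot|z)$, and let $Q_0$ be the same law for $f=0$. Girsanov's theorem shows that $Q$ and $Q_0$ are equivalent. Comparing Gaussian transition densities shows that $P$ has the positive density process $e^{r/2}p_{T-r}(Y_r)/p_T(Y_0)$ with respect to $Q_0$. Hence $P$ is equivalent to $Q$, and $P$ solves \eqref{eq:sde} with $f^\circ$ in place of $f$.

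The density process $\Lambda$ of $Q$ with respect to $P$ is therefore a $P$-martingale with $\Lambda_0=1$ and $\dd\Lambda_r=\Lambda_r\sigma_{T-r}^{-1}(f-f^\circ)\,\dd\bar W_r$. We have $\E_P\cE<\infty$ by \eqref{eq:tweedie}, so $\KL(P\|Q)=\E_P\cE/2$.

Let $N$ be the martingale $\Lambda-1$, stopped when $\Lambda$ first reaches $2$. Let $F$ be the event that this happens, and put $N^*=\sup_r|N_r|$. Then $\langle N\rangle\le4\cE$. Use $\psi_\eta(v-1)\le v+1$ for $v\ge0$, optional stopping, and $\psi_\eta(1)\ge3/4$. This gives
\[
D_\eta(P,Q)\le\E_P\psi_\eta(N^*)+\E_P[(\Lambda_{T-t_0}+1)1_F]=\E_P\psi_\eta(N^*)+3P(F)\le5\,\E_P\psi_\eta(N^*).
\]
The Burkholder--Davis--Gundy inequality for moderate functions \cite[Theorem IV.4.10]{ry} states that $\E\psi_1(N^*)\le C\E\psi_1(\langle N\rangle^{1/2})$ for every continuous local martingale started at zero. Apply it to $N/\eta$, and use $\psi_\eta(v)=\eta\psi_1(v/\eta)$ and $\psi_\eta(2v)\le4\psi_\eta(v)$. Both claims follow on passing to the endpoint of the path.
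\end{proof}

Early stopping and initialization are negligible:
\begin{equation}\label{eq:ends}
\E_Z\TV(p,p_{t_0})+\E_Z\TV(p_T,\cN(0,1))\lesssim L^2\tau .
\end{equation}
For the first term, note that $p_t(x|z)=\alpha_t^{-1}\E\,p((x-\sigma_t\xi)/\alpha_t|z)$ and that $p(\cdot|z)$ is $(\beta\wedge1)$-H\"older. Hence $(p-p_{t_0})_+\lesssim R\tau$ on $[-R,R]$, while $\P(|X^h|>R)\le\tau$. For the second term, compare with a forward process started from an independent $\xi'\sim\cN(0,1)$. This gives the bound $\alpha_T\E|X^h-\xi'|/\sigma_T\lesssim\tau$.

\begin{proposition}\label{prop:det}
For each $h\in J$, let $f^h$ be bounded and Borel, and let $w^h$ be the weight of a pilot with error $\Delta^h$. The \method{} generator built from $(f^h)$ satisfies
\[
\Err\le C\sum_{h\in J}\Big(\frac{\cR_{w^h}(f^h)}{m\delta}+\Delta^h+L^3\delta\Big)+10\,m\,u(d).
\]
\end{proposition}

\begin{proof}
Take $\eta=m\delta$ and fix $h$. Let $\cE_w$ be the integral $\cE$ with the weight inserted. Since $1/w\le1+V$ along the path, $\cE\le(1+V)\cE_w$. If $V\le1$, then $\psi_\eta(\sqrt\cE)\le\cE/(2\eta)\le\cE_w/\eta$. If $V>1$, then $\psi_\eta(\sqrt\cE)\le\sqrt{2V\cE_w}$. In both cases,
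\[
\psi_\eta(\sqrt\cE)\le\cE_w/\eta+\eta V .
\]
Lemmas~\ref{lem:max} and~\ref{lem:girsanov} now give
\[
\E_ZD_\eta(p_{t_0},\tilde\mu_{f^h})\lesssim\cR_{w^h}(f^h)/(m\delta)+\Delta^h+L^3\delta .
\]
Replace $p_{t_0}$ by $\mathrm{Law}(X^h\mid X^{[1:h-1]})$, and $\tilde\mu_{f^h}$ by $\mu_{f^h}$. By \eqref{eq:lip}, \eqref{eq:ends} and Assumption~\ref{ass:decay}, this costs at most $2u(d)+CL^2\tau$. Finally apply Lemma~\ref{lem:chain} with $P=\mu$. The steps outside $J$ contribute zero.
\end{proof}

\begin{theorem}[Distribution estimation]\label{thm:generic}
Under Assumptions~\ref{ass:decay}, \ref{ass:reg} and~\ref{ass:net}, the output of Algorithm~1 satisfies
\[
\E_\cD\Err(\hat\mu)\le CL^5\Big(m\delta+\frac{\fC}{n\delta}\Big)+10\,m\,u(d).
\]
\end{theorem}

\begin{proof}
Fix $h$. The triangle inequality for $\Hel$, Lemma~\ref{lem:girsanov} and \eqref{eq:ends} give $\Delta^h\lesssim\cR_1(\check f^h)+L^2\tau$. By Theorems~\ref{thm:approx} and~\ref{thm:est},
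\begin{equation}\label{eq:pilot}
\E_\cD\Delta^h\lesssim L^3\delta+L^2\fC/n .
\end{equation}
Given the first part of the sample, $w^h$ is fixed. The same two theorems then give
\[
\E_\cD\cR_{w^h}(\hat f^h)\lesssim L^2m\delta\,(L\delta+\E_\cD\Delta^h)+L^2\fC/n .
\]
Insert both bounds into Proposition~\ref{prop:det} and use $m\le1/\delta$.
\end{proof}

\subsection{Example: ReLU Networks}\label{sec:relu}

\begin{lemma}\label{lem:relu}
Let $\eps\ge\tau$ satisfy $\eps^{-d/\beta}\le\tau^{-2}$, and suppose that
\begin{equation}\label{eq:delta}
\delta:=6BR(4RL)^\beta\eps\le1/(2m).
\end{equation}
Then $d\le L$, and there is a class of ReLU networks, not depending on $\mu$, that satisfies Assumption~\ref{ass:net} with $\fC\lesssim L^b\eps^{-d/\beta}$.
\end{lemma}

The proof is in Appendix~\ref{app:relu}. The logarithmic width of the domain enters through the mesh size and not through the number of cells. This is why $b$ does not depend on $d$.

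\begin{theorem}[Main upper bound]\label{thm:main}
Let Assumptions~\ref{ass:decay} and~\ref{ass:reg} hold, and let $n\ge8$ and $m,d\in[H]$. Run Algorithm~1 with the class and level of Lemma~\ref{lem:relu} for $\eps=\eps_d$; if \eqref{eq:delta} fails, use the zero score. Then
\[
\E_\cD\Err(\hat\mu)\le CL^b\,m\,(nm)^{-\frac\beta{2\beta+d}}+10\,m\,u(d),
\]
where $C=C(\beta,B,K)$ and $b=b(\beta)$.
\end{theorem}

\begin{proof}
If \eqref{eq:delta} fails, the right side exceeds one for suitable $C$ and $b$. Otherwise $\eps_d\ge\tau$ and $\eps_d^{-d/\beta}=nm\,\eps_d^2\le\tau^{-2}$, so the lemma applies. It gives $\fC/(n\delta)\lesssim L^bm\eps_d$, and Theorem~\ref{thm:generic} concludes the proof.
\end{proof}

The first round alone, which uses the training rule of \cite{cao}, already improves \eqref{eq:old}. With $m=1$ and $\eps=n^{-\beta/(\beta+d)}$, inequality \eqref{eq:pilot} bounds its error by $CL^bn^{-\beta/(2(\beta+d))}+u(d)$. We do not know whether the second round is necessary for the optimal exponent.

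\paragraph{Selection of the window.}
We use a conditional form of the minimum distance rule of \cite{yat}.

\begin{lemma}\label{lem:select}
Given $Q$ fixed generators $\mu_1,\dots,\mu_Q$ with densities, and $n'$ independent paths, there is a choice $\hat k$ with
\[
\E\,\Err(\mu_{\hat k})\le3\min_k\Err(\mu_k)+C\sqrt{\log(2Q)/n'} .
\]
\end{lemma}

\begin{proof}
Let $\bar\mu_k$ be the path law that draws the past from $\mu$ and continues with $\mu_k$. Let $S_{ij}$ be the set of paths on which the density of $\mu_i$ exceeds that of $\mu_j$. Then $\TV(\bar\mu_i,\bar\mu_j)=\bar\mu_i(S_{ij})-\bar\mu_j(S_{ij})$.

Estimate $\bar\mu_k(S_{ij})-\mu(S_{ij})$ by the sample mean of $\mu_k(S_{ij}\mid\text{past})-1_{S_{ij}}$. Choose $\hat k$ to minimize the largest absolute estimate over $i,j$. Let $\zeta$ be the largest estimation error. For every $k$ we get $\TV(\bar\mu_{\hat k},\bar\mu_k)\le2\Err(\mu_k)+2\zeta$. Hoeffding's maximal inequality gives $\E\zeta\le\sqrt{2\log(2Q^3)/n'}$, and the triangle inequality finishes the proof.
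\end{proof}

\begin{corollary}[Unknown memory]\label{cor:adapt}
For $n\ge16$, there is an \method{} generator, trained without knowledge of $u$, such that
\[
\E_\cD\Err\le m\min_{d\in[H]}\{CL^b\eps_d+30\,u(d)\}.
\]
\end{corollary}

\begin{proof}
Train on half of the paths for every $d\le\min\{H,L\}$, and select on the other half. The cost of selection is absorbed because $n^{-1/2}\le m\eps_d$. For $d>L$ we have $\eps_d\ge e^{-\beta}$, so the bound is trivial.
\end{proof}

\paragraph{Stationary sequences.}
Call $\mu$ stationary if the law of $X^{[k:k+j]}$ does not depend on $k$. In that case one network can serve all steps $h\ge d$. Put $\eps_d'=(nH^2)^{-\beta/(2\beta+d)}$.

\begin{proposition}\label{prop:stat}
Let $m=H$ and $d\in[H]$. There is an \method{} generator that satisfies $\E_\cD\Err\le CL^bH\eps_d'+30Hu(d)$ for every stationary $\mu$ obeying Assumptions~\ref{ass:decay} and~\ref{ass:reg}.
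\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:relu} with $\eps=\eps_d'\ge\tau$, for which $\eps^{-d/\beta}=nH^2\eps^2\le\tau^{-2}$. As before, we may assume \eqref{eq:delta}. Consider the generators whose scores lie in the net and satisfy $f^d=\dots=f^H$. There are at most $e^{d\fC}$ of them.

By stationarity, the same $f^\star$ works for all $h\ge d$. So one candidate is within $\tau$ of $f^\star$ at every step. To bound its error, take the true conditional law as the pilot, so that $\Delta^h=0$. Theorem~\ref{thm:approx} gives $\cR_w(f^h)\le2\cR_w(f^\star)+2|\nu|\tau^2\lesssim L^3H\delta^2$. By Proposition~\ref{prop:det}, this candidate has error at most $CL^3H\delta+10Hu(d)$. Now apply Lemma~\ref{lem:select}, noting that $\sqrt{d\fC/n}\lesssim L^bH\eps_d'$.
\end{proof}

\section{Minimax Lower Bounds}\label{sec:lower}

Let $\fM=\inf_{\hat\mu}\sup_\mu\E_\cD\Err(\hat\mu)$. The infimum is over all estimators, and the supremum is over all laws satisfying Assumptions~\ref{ass:decay} and~\ref{ass:reg}. Let $\fM_{\rm st}$ be the same quantity for $m=H$ and stationary laws. Throughout this section, $K\ge6$ and $B\ge B_0$, where $B_0$ depends only on $\beta$.

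\begin{theorem}[Lower bound]\label{thm:lower}
For $d\in[H]$, put $m'=\min\{m,H-d+1\}$. There is $c=c(\beta)>0$ such that
\[
\fM\ge c\min\{1,\ m'\eps_d,\ m'u(d-1)\}.
\]
The same bound holds for $\fM_{\rm st}$ with $\eps_d'$ in place of $\eps_d$.
\end{theorem}

The usual construction with product bumps on a grid loses a factor that grows with $d$. Under slow polynomial decay, that loss would change the rate. We use the following partition instead. It is constructed in Appendix~\ref{app:part}.

\begin{lemma}[Dimension-free partition]\label{lem:part}
Let $d\ge1$ and $N\ge1$, and let $\varpi\ge0$ be integrable on $[0,1]^d$. There are finitely many smooth $\mathbb Z^d$-periodic functions $\pi_k>0$, with $\sum_k\pi_k\le1$, such that:
\begin{enumerate}
\item[(a)] every partial derivative of $\pi_k$ of order $r$ is at most $C_rN^r\pi_k$ in absolute value, where $C_r$ depends only on $r$;
\item[(b)] $\int_{[0,1]^d}\pi_k\le(220/N)^d$;
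\item[(c)] the disjoint sets $U_k=\{\pi_k\ge2/3\}$ satisfy $\sum_k\int_{U_k\cap[0,1]^d}\varpi\ge\frac1{32}\int\varpi$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Construction.} Let $g_*$ be the uniform density on $[1/2,7/2]$ convolved with a fixed smooth density supported in $[-1/2,1/2]$. It is supported in $[0,4]$ and equals $1/3$ on $[1,3]$. A variable with this density is uniform modulo one. Set
\[
\lambda=\frac1{6m'},\qquad g(x)=(1-3\lambda)g_*(-x)+3\lambda g_*(x).
\]
Then $g=\lambda$ on $[1,3]$. On $[-3,-1]$, the density $g$ is constant and at least $1/6$.

Fix a nonzero smooth $\chi:\R\to[0,1]$ supported in $[0,1]$, and let $\vartheta(x)=\chi(x-1)-\chi(x-2)$. For $y=(z,x)\in\R^d$, with $y_1$ the oldest coordinate, define
\[
\Theta(y)=\vartheta(y_d)\,\vartheta(y_1+4),\qquad\varpi(y)=\chi(y_d)^2\chi(y_1)^2 .
\]
The second factors are omitted when $d=1$. Take the functions $\pi_k$ of Lemma~\ref{lem:part} for this $\varpi$ and for $N=220\,\eps_d^{-1/\beta}$. Put
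\[
a=c_1\min\{\eps_d,\ u(d-1),\ 1/m'\},
\]
with $c_1=c_1(\beta)$ small. In particular $a\le\lambda/2$.

Let $J'=\{h\in J:h\ge d\}$, which has $m'$ elements. For signs $\omega=(\omega^h_k)$, define the law $\mu_\omega$ as follows. A step $h\notin J'$ has density $g$, independently of the past. A step $h\in J'$ has conditional density
\[
g(x)+a\,\Theta(z,x)F^h(z,x),\qquad F^h=\sum_k\omega_k^h\pi_k,
\]
where $z$ holds the preceding $d-1$ values. This is nonnegative. It integrates to one because $\vartheta$ integrates to zero against any $1$-periodic function.

\emph{The assumptions hold.} The support is contained in $[-4,4]^H$, which gives the tail bound. By Lemma~\ref{lem:part}(a), the partial derivatives of $a\Theta F^h$ of order $r\le s+1$ are bounded by $CaN^r$, with $C=C(\beta)$. Over a displacement $v$, those of order $s$ therefore change by at most
\[
Ca\min\{N^s,N^{s+1}\|v\|_1\}\le CaN^\beta\|v\|_1^{\beta-s}.
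\]
So windows of length at least $d$ satisfy Assumption~\ref{ass:reg}(b), and they have no truncation error.

Shorter windows arise only if $d\ge2$. Then $\int\Theta F^h\,g(y_1)\,\dd y_1=0$, again by periodicity. By induction on time, any $d-1$ consecutive coordinates are i.i.d.\ with density $g$. Hence every window of length $d'<d$ has conditional density $g$. Its truncation error is at most $a\le u(d-1)\le u(d')$.

\emph{Neighbors are hard to distinguish.} Suppose that $\omega$ and $\omega'$ differ only at $(h,k)$. Since $Z^h$ is uniform modulo one, bounding KL by the chi-squared divergence gives
\[
n\,\KL(\mu_\omega\|\mu_{\omega'})\le n\,\frac{(2a)^2}{\lambda/2}\cdot2\int_{[0,1]^d}\pi_k^2\le96\,nm'a^2\eps_d^{d/\beta}\le96c_1^2\le\frac12 .
\]
By Pinsker's inequality, if $\omega$ is uniform, any estimate of $\omega^h_k$ is wrong with probability at least $1/4$.

\emph{Wrong signs cost total variation.} The first $H-m$ coordinates have law $g^{\otimes(H-m)}$ for every $\omega$. So $\Err(\hat\mu)=\TV(\mu_\omega,\bar\mu)$, where $\bar\mu$ continues that law with $\hat\mu$. Let $\mu_0=g^{\otimes H}$ and $y^h=x^{[h-d+1:h]}$. The events
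\[
E_{h,k}=\big\{x:\ x^h\in[1,3],\ \ x^j<0\text{ for all }j\in J'\setminus\{h\},\ \ y^h\in U_k\big\},\qquad h\in J',
\]
are disjoint. On $E_{h,k}$ we have $\dd\mu_\omega/\dd\mu_0=1+(a/\lambda)(\Theta F^h)(y^h)$ and $\omega_k^hF^h(y^h)\ge1/3$. Hence
\[
\omega_k^h\int_{E_{h,k}}\Theta(y^h)\,\dd(\mu_\omega-\mu_0)\ \ge\ \gamma_{h,k}:=\frac a{3\lambda}\int_{E_{h,k}}\Theta(y^h)^2\,\dd\mu_0 .
\]
Let $\hat\omega^h_k$ be the sign of $\int_{E_{h,k}}\Theta(y^h)\,\dd(\bar\mu-\mu_0)$, with ties broken arbitrarily. As $|\Theta|\le1$,
\[
2\,\TV(\mu_\omega,\bar\mu)\ge\sum_{h,k}\gamma_{h,k}1\{\hat\omega^h_k\ne\omega^h_k\}.
\]
Under $\mu_0$, the coordinates stay independent and uniform modulo one when some of them are conditioned to be negative. Also $(1-3\lambda)^{m'}\ge1/2$. Therefore Lemma~\ref{lem:part}(c) gives
\[
\sum_k\gamma_{h,k}\ge\frac a{3\lambda}\cdot\lambda\cdot\frac16\cdot\frac12\cdot\frac1{32}\int\varpi\ \ge\ ca .
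\]
Averaging over $\omega$ yields $\fM\ge cm'a$, as claimed.

\emph{The stationary case.} Take $m=H$, use the same signs at every step, and replace $\eps_d$ by $\eps_d'$. Then $\mu_\omega$ is a homogeneous Markov chain of order $d-1$ started from its invariant law $g^{\otimes(d-1)}$, so it is stationary. The KL bound gains a factor $m'\le H$. This is offset by $nH^2(\eps_d')^{2+d/\beta}=1$. Each $\hat\omega^h_k$ is an estimate of the common sign $\omega_k$, and the rest of the argument is unchanged.
\end{proof}

These laws have bounded densities and compact support, so they also satisfy the tail and KL conditions of \cite{cao}. If H\"older continuity is measured in the Euclidean or maximum norm, the proof works with $a/d$ in place of $a$. The lower bounds below then lose at most a further factor of order $L$.

\begin{corollary}[Every decay profile]\label{cor:minimax}
Let $r=\min\{1,\ m\min_{d\in[H]}\max(\eps_d,u(d))\}$. Then
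\[
cL^{-1}r\le\fM\le CL^br .
\]
The same holds for $\fM_{\rm st}$ with $m=H$ and $\eps_d'$ in place of $\eps_d$.
\end{corollary}

\begin{proof}
The upper bounds are Theorem~\ref{thm:main} and Proposition~\ref{prop:stat}. For the lower bound, put $r_0=\min_d\max(\eps_d,u(d))\le1$. Let $d^*\ge1$ be the first index with $u(d^*)\le\eps_{d^*}$, and take $d=\min\{d^*,\lceil L\rceil\}$. If $d=d^*$, both $\eps_d$ and $u(d-1)$ are at least $r_0$. If $d<d^*$, then $u(d-1)>\eps_d\ge e^{-2\beta}$. Finally $H-d+1\ge H/d$, so $m'\ge m/(2L)$. Apply Theorem~\ref{thm:lower}. Every step also holds for $\eps_d'$.
\end{proof}

In the last two results, constants may also depend on $\kappa>0$.

\begin{proposition}[Exponential decay]
Let $u(d)=e^{-\kappa d}$ for $d<H$, and suppose $H\ge2\sqrt{\beta L/\kappa}$. Then
\[
c\min\big\{1,\ me^{-\sqrt{\kappa\beta L}}\big\}\le\fM\le CL^b\,me^{-\sqrt{\kappa\beta L}} .
\]
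\end{proposition}

\begin{proof}
Put $d_0=\sqrt{\beta L/\kappa}$ and $d=\lceil d_0\rceil$. Then $m'\ge m/2$ and $u(d)\le e^{-\kappa d_0}\le u(d-1)$. Moreover, $\log(1/\eps_d)=\kappa d_0^2/(2\beta+d)$ lies between $\kappa(d_0-1-2\beta)$ and $\kappa d_0$. Apply Theorems~\ref{thm:main} and~\ref{thm:lower}.
\end{proof}

\begin{proposition}[Polynomial decay]
Let $u(d)=d^{-\kappa}$ for $1\le d<H$. If $H\ge L$ and $L$ exceeds a constant, then
\[
\fM\asymp\min\Big\{1,\ m\Big(\frac{\log L}L\Big)^\kappa\Big\}.
\]
\end{proposition}

\begin{proof}
In Theorem~\ref{thm:main}, take $d=\lfloor\beta L/(2(b+\kappa)\log L)\rfloor$. For large $L$ we have $L^b\eps_d\le L^{-\kappa}$, which gives the upper bound. In Theorem~\ref{thm:lower}, take $d=\lceil2\beta L/(\kappa\log L)\rceil$. For large $L$ we have $d\le H/2$ and $\eps_d\ge L^{-\kappa/2}\ge u(d-1)$, which gives the lower bound.
\end{proof}

\appendix
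\section{Omitted Proofs in Sections \ref{sec:theory} and \ref{sec:lower}}

\subsection{Proof of Lemma \ref{lem:relu}}\label{app:relu}

Condition \eqref{eq:delta} gives $\eps^{-1/\beta}\ge4RL\ge e^2$. Together with $\eps^{-d/\beta}\le e^{2L}$, this shows that $d\le L$.

\emph{The class.} Take all ReLU networks of depth at most $CL^2$, with at most $S=CL^{b}\eps^{-d/\beta}$ neurons and nonzero parameters, each parameter bounded by $e^{CL}$. Clip $x$ and the coordinates of $z$ to $[-2R,2R]$, and clip the output to $[-A,A]$. Since $\log S\lesssim L$, there are at most $e^{CSL}$ patterns of nonzero parameters. For each pattern, the output is $e^{CL^3}$-Lipschitz in the parameters, uniformly in the input. Hence $\fC\lesssim SL^3$. It remains to construct $f^\star$.

\emph{Local polynomials.} Let $N=\lfloor\eps^{-1/\beta}\rfloor-1\ge\eps^{-1/\beta}/2$, and let $y_j=-R+2Rj/N$ for $0\le j\le N$. For $k\in\{0,\dots,N\}^{d-1}$, let $\theta_k(z)$ be the tensor product of the piecewise linear hat functions on this grid. These form a partition of unity on $[-R,R]^{d-1}$. Let $P_{j,k}$ be the Taylor polynomial of $p$ of degree $s$ at the grid point indexed by $(j,k)$, and put
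\[
q(y,z)=\sum_{j=1}^N\sum_k1\{y_{j-1}<y\le y_j\}\,\theta_k(z)P_{j,k}(y,z).
\]
The Taylor remainder at displacement $v$ is at most $B\|v\|_1^\beta$. So on $(-R,R]\times[-R,R]^{d-1}$,
\[
|p-q|\le B(2Rd/N)^\beta\le\delta/(6R).
\]

\emph{Diffusing them.} Let $\cG$ consist of the $z\in[-R,R]^{d-1}$ with $\int_{|y|>R}p(y|z)\,\dd y\le\tau\sigma_{t_0}/3$. By Markov's inequality and the choice of $R$,
\[
\P(Z\notin\cG)\le2de^{-R/K}+6e^{-R/K}/(\tau\sigma_{t_0})\le\tau^2 .
\]
For $i\in\{0,1\}$, put $\mathsf k_i=v^i\varphi(v)/\sigma_t$, where $v=(\alpha_ty-x)/\sigma_t$. Then $\int\mathsf k_0\,p\,\dd y=p_t$ and $\int\mathsf k_1\,p\,\dd y=p_tf^\circ$. We also have $|\mathsf k_i|\le1/(2\sigma_t)$ and
\[
\int_{-R}^R|\mathsf k_i|\,\dd y\le\min\{1/\alpha_t,\ R/\sigma_t\}\le2R .
\]
Thus, for $z\in\cG$, the functions $I_i=\int\mathsf k_i\,q\,\dd y$ satisfy $|I_0-p_t|\le2\delta/3$ and $|I_1-p_tf^\circ|\le2\delta/3$.

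Write $\Phi_r(v)=\int_{-\infty}^vy^r\varphi(y)\,\dd y$ and $v_j=(\alpha_ty_j-x)/\sigma_t$. For $l\le s$,
\[
\int_{y_{j-1}}^{y_j}y^l\,\mathsf k_i\,\dd y=\alpha_t^{-l-1}\sum_{r=0}^l\binom lr x^{l-r}\sigma_t^r\big[\Phi_{r+i}(v_j)-\Phi_{r+i}(v_{j-1})\big].
\]
Expanding $P_{j,k}$ into monomials, we see that $I_i$ is a sum of at most $(N+1)^d(d+1)^s\le\eps^{-d/\beta}(L+1)^s$ terms. Each term is $\theta_k(z)$ times an expression made of boundedly many additions, multiplications and evaluations of $\alpha_t^{\pm1}$, $\sigma_t^{\pm1}$ and $\Phi_r$. For $|x|\le2R$ and $z\in\cG$, all coefficients and intermediate values are bounded by $e^{CL}$.

\emph{Network realization.} Fix any constant $C'$. By \cite[Proposition 3]{yar} and rescaling, the product of two numbers bounded by $e^{CL}$ is computed to accuracy $e^{-C'L}$ by a ReLU network of size $O(L)$ with parameters at most $e^{O(L)}$.

We also need $\alpha_t^{\pm1}$ and $\sigma_t^{\pm1}$ on $[t_0,T]$, the function $1/v$ on $[\delta,e^{CL}]$, and $\Phi_r$ on $\R$. Cover the first two ranges by $O(L)$ consecutive intervals of the form $[a,2a]$. For $\Phi_r$, use $O(L)$ unit intervals around zero; on either side of them it varies by less than $e^{-C'L}$. On the disc centered at the midpoint of an interval, with radius equal to its length, each function is holomorphic and bounded by $e^{CL}$. By Cauchy's estimate, its Taylor polynomial of degree $O(L)$ has error at most $e^{-C'L}$ on the interval. In the variable rescaled to the unit disc, this polynomial has coefficients at most $e^{CL}$, and it is evaluated with $O(L)$ products. The pieces are joined by the identity
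\[
F(v)=F(a_0)+\sum_j\big[F(\min\{\max\{v,a_{j-1}\},a_j\})-F(a_{j-1})\big],
\]
which holds between the first and last of the endpoints $a_0<a_1<\cdots$.

So each operation is computed to accuracy $e^{-C'L}$ in depth $O(L^2)$ and in size bounded by a fixed power of $L$. Each operation is $e^{CL}$-Lipschitz on its range. The factor $\theta_k$ is a product of $d-1\le L$ numbers in $[0,1]$, and errors in it add up if the partial products are clipped to $[0,1]$. There are at most $e^{CL}$ terms. For $C'$ large, we therefore obtain networks $\hat I_0,\hat I_1$ of the stated size with
\[
|\hat I_0-p_t|\le\delta,\qquad|\hat I_1-p_tf^\circ|\le\delta .
\]

\emph{The ratio.} Let $\tilde p=\max\{\hat I_0,\delta\}$. Then $|\tilde p-p_t|\le\delta$ and $\tilde p\ge(p_t+\delta)/3$. For $\rho\ge0$ and $v\in\R$, we have $|\clip_A(\rho v)-\clip_A(v)|\le A|\rho-1|$. Taking $\rho=p_t/\tilde p$ and $v=f^\circ$ gives
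\[
\big|\clip_A(\hat I_1/\tilde p)-\clip_A(f^\circ)\big|\le\frac{(1+A)\delta}{\tilde p}\le\frac{6A\delta}{p_t+\delta}.
\]
Compute the quotient to accuracy $\delta/(1+\sigma_{t_0}^{-1})$, which is at most $\delta/(p_t+\delta)$. The clipped result is the required $f^\star$. \qed

\subsection{Proof of Lemma \ref{lem:part}}\label{app:part}

Define a smooth periodic version of the $\ell_1$ norm, and the volume of its balls:
\[
\rho(y)=\sum_{i=1}^d\sqrt{1+N^2\sin^2(\pi y_i)},\qquad G(r)=\mathrm{Leb}\{y\in[-\tfrac12,\tfrac12]^d:\rho(y)\le r\}.
\]
On this cube, $2N\|y\|_1\le\rho(y)\le d+\pi N\|y\|_1$. The first inequality gives $G(r)\le(r/N)^d/d!\le(er/(dN))^d$. The second gives $G(3d)\ge N^{-d}$.

Let $r_0$ maximize $G(r)e^{-r/2}$ over $r\ge0$; the maximum is attained by upper semicontinuity. Put $G_0=G(r_0)>0$. Comparison with $r=3d$ shows that $v=r_0/d$ satisfies $ve^{-v/2}\ge e^{-5/2}$. Hence $v\le10$ and $G_0\le(10e/N)^d$. Maximality also gives $G(r_0+r)\le e^{r/2}G_0$, so
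\begin{equation}\label{eq:vol}
\int_{[0,1]^d}\min\{1,e^{r_0-\rho}\}=\int_0^\infty e^{-r}G(r_0+r)\,\dd r\le2G_0 .
\end{equation}

Draw $Q=\lceil1/(16G_0)\rceil$ independent uniform centers $c_k\in[0,1]^d$, and set
\[
\zeta_k(y)=4e^{r_0-\rho(y-c_k)},\qquad\pi_k=\frac{\zeta_k}{1+\sum_l\zeta_l}.
\]

(a) The partial derivatives of $\rho$ of order $r\ge1$ are bounded by $C_rN^r$, and the mixed ones vanish. Hence each partial derivative of $\zeta_k$ of order $r$ is at most $C_rN^r\zeta_k$ in absolute value. This relative bound passes to $1+\sum_l\zeta_l$, then to its reciprocal, and then to $\pi_k$. The number of terms in the chain and product rules depends only on $r$.

(b) By \eqref{eq:vol}, $\int\pi_k\le\int\min\{1,\zeta_k\}\le8G_0\le(220/N)^d$.

(c) Fix $y$. We have $\P(\zeta_k(y)\ge4)=G_0$. Independently of this event, Markov's inequality gives
\[
\P\Big(\sum_{l\ne k}\zeta_l(y)\ge1\Big)\le\sum_{l\ne k}\E\min\{1,\zeta_l(y)\}\le8(Q-1)G_0\le\frac12 .
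\]
If $\zeta_k(y)\ge4$ and $\sum_{l\ne k}\zeta_l(y)<1$, then $y\in U_k$. The sets $U_k$ are disjoint, so $\P(y\in\bigcup_kU_k)\ge QG_0/2\ge1/32$. Integrating against $\varpi$ shows that (c) holds for some choice of the centers. Properties (a) and (b) hold for every choice. \qed

\begin{thebibliography}{99}\small
\bibitem{cao} H.~Cao, M.~Chen, Y.~Han and R.~Xu. Diffusion models for adaptive sequential data generation. arXiv:2606.06007, 2026.
\bibitem{fu} H.~Fu, Z.~Yang, M.~Wang and M.~Chen. Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968, 2024.
\bibitem{zhu} Q.~Zhu. Finite-sample guarantees for fully discrete conditional diffusion models. arXiv:2610.13851, 2026.
\bibitem{tang} R.~Tang, L.~Lin and Y.~Yang. Conditional diffusion models are minimax-optimal and manifold-adaptive for conditional distribution estimation. arXiv:2409.20124, 2024.
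\bibitem{oko} K.~Oko, S.~Akiyama and T.~Suzuki. Diffusion models are minimax optimal distribution estimators. \emph{ICML}, 2023.
\bibitem{zhang} K.~Zhang, H.~Yin, F.~Liang and J.~Liu. Minimax optimality of score-based diffusion models: beyond the density lower bound assumptions. \emph{ICML}, 2024.
\bibitem{fulee} G.~Fu and W.~S. Lee. Approximation and generalization abilities of score-based neural network generative models for sub-Gaussian distributions. arXiv:2505.10880, 2025.
\bibitem{gao} Y.~Gao and Y.~Jiao. Local analyticity and optimal statistical rates for diffusion models. arXiv:2612.10145, 2026.
\bibitem{xu} A.~Xu. A Doeblin-anchored contrastive chart for learning Markov transition kernels. arXiv:2606.02232, 2026.
\bibitem{wieck} M.~Wieck-Sosa and C.~R. Shalizi. Generative sequence modeling for infinite memory processes via predictive states. arXiv:2609.38524, 2026.
\bibitem{foster} D.~J. Foster, A.~Block and D.~Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024.
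\bibitem{xyz} Y.~Xu, Y.~Yuan and R.~Zhan. Autoregressive learning in joint KL: sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.
\bibitem{kont} A.~Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.
\bibitem{avital} A.~Avital, A.~Kontorovich, R.~Vershynin and G.~Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.
\bibitem{yak} K.~Yakovlev and N.~Puchkin. Generalization error bound for denoising score matching under relaxed manifold assumption. \emph{COLT}, 2025.
\bibitem{yat} Y.~G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics} 13, 1985.
\bibitem{tsy} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{pat} T.~Patschkowski and A.~Rohde. Adaptation to lowest density regions with application to support recovery. \emph{Annals of Statistics} 44, 2016.
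\bibitem{bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. \emph{FOCS}, 1996.
\bibitem{vincent} P.~Vincent. A connection between score matching and denoising autoencoders. \emph{Neural Computation} 23, 2011.
\bibitem{ry} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}, third edition. Springer, 1999.
\bibitem{yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94, 2017.
\end{thebibliography}

\end{document}
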